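\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TS}{\mathcal{T}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\vars}{\mathsf{VAR}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\X}{\mathop{\mathbf{X}\vphantom{a}}\nolimits}
\newcommand{\Y}{\mathop{\mathbf{Y}\vphantom{a}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}\vphantom{a}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Since}{\mathbin{\mathbf{S}}}
\newcommand{\ctx}[1]{\langle #1\rangle}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ar}{\mathit{ar}}
\newcommand{\hyp}{\mathit{hyp}}
\newcommand{\Fwd}{\mathrm{Fwd}}
\newcommand{\Bwd}{\mathrm{Bwd}}
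\newcommand{\ghltl}{GHyLTL$_{\mathrm{S+C}}$\xspace}
\newcommand{\hltls}{HyperLTL$_{\mathrm{S}}$\xspace}
\newcommand{\hltlc}{HyperLTL$_{\mathrm{C}}$\xspace}
\renewcommand{\phi}{\varphi}

\title{The Complexity of Generalized HyperLTL with Stuttering and Contexts: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regaud and Zimmermann showed that satisfiability for generalized HyperLTL with stuttering and contexts is $\Sigma^1_1$-complete and that its model-checking problem is equivalent to truth in second-order arithmetic. Either feature alone suffices for the lower bounds.

We give a short proof of these results, using one translation into arithmetic and one translation back. The first makes normal forms and Skolem functions unnecessary. The second implements only addition, by one line for stuttering and one line for contexts. For both features, a single proposition and a fixed transition system with two vertices suffice.
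\end{abstract}

\section{Introduction}

Many security requirements compare several executions of a system, i.e., they are hyperproperties~\cite{CS10}. HyperLTL~\cite{CFKMRS14} expresses such requirements by quantifying over traces, which it then reads in lockstep. To cover asynchronous systems, Bozzelli, Peron, and S\'anchez~\cite{BPS21} relaxed the lockstep in two ways. In HyperLTL with stuttering (\hltls), a step takes each trace to its next relevant change. In HyperLTL with contexts (\hltlc), a step moves only selected traces. The logic \ghltl of Bombardelli et al.~\cite{BBST24} has both mechanisms, past operators, and arbitrary nesting of quantifiers and temporal operators.

Regaud and Zimmermann~\cite{RZ25} determined the complexity of these logics. For each of \ghltl, \hltls, and \hltlc,
\begin{itemize}
\item satisfiability is $\Sigma^1_1$-complete, and
\item model-checking is equivalent to truth in second-order arithmetic.
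\end{itemize}
The journal version~\cite{RZ26} adds that finite-state satisfiability has the same complexity as model-checking. Asynchronous HyperLTL, a different logic, is treated in~\cite{RZ26a}. Here, we reprove the two results above, and the one on finite-state satisfiability, with fewer and smaller constructions.

First, consider the upper bounds. For satisfiability, the known proof~\cite{RZ25,RZ26} brings sentences into prenex normal form, which requires adding traces that represent positions to the model. It then obtains a countable model from Skolem functions and describes that model in arithmetic. A second arithmetization handles model-checking. We instead write down the semantics in arithmetic once, for an \emph{arbitrary} set of traces serving as the range of the set quantifiers. Countable models then come from the L\"owenheim--Skolem theorem, and each upper bound is obtained by describing the appropriate range.

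Next, consider the lower bounds. For model-checking, the proof in~\cite{RZ25} implements addition and multiplication in each of the two fragments. Most of the effort goes into multiplication, which needs a different construction of periodic traces for each fragment and, for contexts, four cases and an argument about the alignment of two periods. For stuttering, the propositions and the transition system depend on the input sentence. We remove multiplication \emph{before} passing to temporal logic, where this takes a few lines and serves both fragments. We also represent a number~$n$ by the interval $\{1,\ldots,n\}$ instead of the singleton~$\{n\}$. Subtraction then amounts to a set difference followed by a shift, and both features can perform this shift without case distinctions. The same translation yields $\Sigma^1_1$-hardness of satisfiability, which~\cite{RZ25} imports from the result of Fortin et al.~\cite{FKTZ25} on HyperLTL. Thus, we rely only on textbook facts of logic.

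Several ingredients are borrowed. The translation into arithmetic is an instance of the standard translation of temporal logic into predicate logic. For HyperLTL, a first-order translation and countable models are found in~\cite{FZ17}, and the coding of a countable model by a set of numbers in~\cite{FKTZ25}. The elimination of multiplication is Putnam's argument~\cite{Put57}, with triangular numbers in place of squares; see also Robinson~\cite{Rob58}, Halpern~\cite{Hal91}, and B\`es~\cite{Bes13} on the strength of addition together with set variables. From~\cite{RZ25} we keep the simulation of arithmetic quantifiers by trace quantifiers, the formula for addition with contexts (adapted to our numerals), and the idea of adding by one stuttering step on an auxiliary trace. Our contribution is the one-proposition encoding and the way these parts are combined.

\section{Preliminaries}

We use the definitions of~\cite{RZ25}. Every input comes with a nonempty finite set $\ap=\{p_0,\ldots,p_{m-1}\}$ of propositions and a finite set $\vars$ of trace variables. A trace is a word $\sigma\in(2^{\ap})^\omega$, and a pointed trace is a pair $(\sigma,i)$ with a pointer $i\in\nats=\{0,1,\ldots\}$. Throughout, \emph{we identify traces with subsets of $\nats$} by the bijection
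\[
\sigma\mapsto\{m\cdot i+k \mid p_k\in\sigma(i)\}.
\]
For $\ap=\{\#\}$, a trace is thus the set of positions at which $\#$ holds.

A transition system $\TS=(V,E,I,\ell)$ is a nonempty finite directed graph $(V,E)$ without dead ends, with initial vertices $I\subseteq V$ and a labeling $\ell\colon V\to2^{\ap}$. The label sequences of the infinite paths starting in $I$ form the set $\Tr(\TS)$.

\medskip\noindent\textbf{LTL with Past.}
PLTL formulas are built from propositions using $\neg$, $\vee$, $\X$, $\U$, $\Y$, and $\Since$. At position $i$ of $\sigma$, the formula $p$ holds if $p\in\sigma(i)$, the formula $\X\theta$ holds if $\theta$ holds at $i+1$, and $\theta_1\U\theta_2$ holds if $\theta_2$ holds at some $j\ge i$ and $\theta_1$ holds at all $k$ with $i\le k<j$. Symmetrically, $\Y\theta$ holds if $i>0$ and $\theta$ holds at $i-1$, and $\theta_1\Since\theta_2$ holds if $\theta_2$ holds at some $j\le i$ and $\theta_1$ holds at all $k$ with $j<k\le i$. The other Boolean connectives and $\G$ (always) are the usual abbreviations.

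\medskip\noindent\textbf{Stuttering.}
For a finite set $\Gamma$ of PLTL formulas, the proper $\Gamma$-changepoints of $\sigma$ are $0$ and those $i>0$ for which some $\theta\in\Gamma$ has different truth values at $i-1$ and $i$. A position is a $\Gamma$-changepoint if it is a proper one or is larger than all proper ones. The map $\suc_\Gamma$ moves the pointer of $(\sigma,i)$ to the least $\Gamma$-changepoint above~$i$. The map $\pred_\Gamma$ moves it to the greatest one below~$i$ and is undefined for $i=0$. In particular, $\suc_\emptyset$ increments the pointer.

\medskip\noindent\textbf{Generalized HyperLTL with Stuttering and Contexts.}
The formulas of \ghltl are
\[
\phi::=p_x\mid\neg\phi\mid\phi\vee\phi\mid\ctx{C}\phi\mid\X_\Gamma\phi\mid\phi\U_\Gamma\phi\mid\Y_\Gamma\phi\mid\phi\Since_\Gamma\phi\mid\exists x.\,\phi
\]
with $p\in\ap$, $x\in\vars$, $\emptyset\ne C\subseteq\vars$, and $\Gamma$ as above. We treat $\forall x$ as $\neg\exists x\neg$ and omit the subscript $\Gamma$ if it is empty.

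An assignment $\Pi$ is a partial map from $\vars$ to pointed traces. Given a context $C\subseteq\vars$, we obtain $\suc_{\Gamma,C}(\Pi)$ by applying $\suc_\Gamma$ to $\Pi(x)$ for every $x\in C$ in the domain of $\Pi$, leaving the other variables unchanged. The assignment $\pred_{\Gamma,C}(\Pi)$ is obtained likewise and is defined if all the predecessors involved are. For a set $\LL$ of traces, the relation $(\LL,\Pi,C)\models\phi$ treats $\neg$ and $\vee$ as usual, and
\begin{itemize}
\item $(\LL,\Pi,C)\models p_x$ if $\Pi(x)=(\sigma,i)$ with $p\in\sigma(i)$,
\item $(\LL,\Pi,C)\models\ctx{C'}\phi$ if $(\LL,\Pi,C')\models\phi$,
\item $(\LL,\Pi,C)\models\exists x.\,\phi$ if $(\LL,\Pi[x\mapsto(\sigma,0)],C)\models\phi$ for some $\sigma\in\LL$,
\item $(\LL,\Pi,C)\models\X_\Gamma\phi$ if $(\LL,\suc_{\Gamma,C}(\Pi),C)\models\phi$, and
\item $(\LL,\Pi,C)\models\phi_1\U_\Gamma\phi_2$ if, for some $n\ge0$, we have $(\LL,\suc^n_{\Gamma,C}(\Pi),C)\models\phi_2$ and $(\LL,\suc^{n'}_{\Gamma,C}(\Pi),C)\models\phi_1$ for all $n'<n$.
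\end{itemize}
The clauses for $\Y_\Gamma$ and $\Since_\Gamma$ are the last two with $\pred$ in place of $\suc$, where the assignments mentioned must be defined. For a sentence $\phi$, we write $\LL\models\phi$ for $(\LL,\emptyset,\vars)\models\phi$ and $\TS\models\phi$ for $\Tr(\TS)\models\phi$.

The fragments \hltls and \hltlc consist of formulas in prenex normal form without past operators (also in the subscripts). In \hltls there are no context operators, and in \hltlc all subscripts $\Gamma$ are empty. HyperLTL is their intersection.

\medskip\noindent\textbf{Arithmetic.}
Formulas of arithmetic have number variables (lower case) and set variables (upper case). Their atoms are $t=t'$, $t<t'$, $t\le t'$, and $t\in Z$, for terms $t,t'$ built from number variables, $0$, $1$, $+$, and~$\cdot$. For $\LL\subseteq2^\nats$, we write $(\nats,\LL)\models\psi$ if $\psi$ holds when number quantifiers range over $\nats$ and \emph{set quantifiers range over $\LL$}. A sentence is true if it holds in $(\nats,2^\nats)$, and truth in second-order arithmetic is the set of true sentences. Reductions are computable many-one reductions, and two problems are equivalent if each reduces to the other.

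A formula is arithmetical if it has no set quantifiers. A $\Sigma^1_1$ formula has the form $\exists Z_1\cdots\exists Z_k.\,\psi$ with $\psi$ arithmetical, and $\Sigma^1_1$ is the class of sets of numbers defined by such formulas. Besides K\"onig's lemma, we use the following standard facts~\cite{Rog87,Hod93}.
\begin{enumerate}
\item[(A)] Pairs and finite sequences of numbers can be coded by numbers so that lengths and entries are arithmetically definable.
\item[(B)] The set of true $\Sigma^1_1$ sentences is $\Sigma^1_1$-complete, and every problem reducible to it is in $\Sigma^1_1$.
\item[(C)] (L\"owenheim--Skolem) In a structure with a countable signature, every countable subset is contained in a countable elementary substructure.
\end{enumerate}

\section{``Small'' Models for \ghltl}

We start with the translation underlying all upper bounds. The point is that temporal operators become number quantifiers, so that set quantifiers arise only from trace quantifiers.

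\begin{lemma}\label{lem:ar}
From a \ghltl sentence $\phi$ one can compute a sentence $\ar(\phi)$ of arithmetic such that, for every set $\LL$ of traces, $\LL\models\phi$ if and only if $(\nats,\LL)\models\ar(\phi)$.
\end{lemma}

\begin{proof}
Consider a single trace $Z$ and a set $\Gamma$. The semantics of PLTL and the definition of changepoints quantify only over positions. Writing them out gives an arithmetical formula $\mathrm{cp}_\Gamma(Z,k)$ stating that $k$ is a $\Gamma$-changepoint of $Z$. Now, $\suc^n_\Gamma(Z,i)=(Z,j)$ is equivalent to
\[
(n=0\wedge j=i)\ \vee\ \bigl(i<j\wedge\mathrm{cp}_\Gamma(Z,j)\wedge|\{k\mid i<k\le j\wedge\mathrm{cp}_\Gamma(Z,k)\}|=n\bigr).
\]
This is arithmetical by (A), as a set has $n$ elements if and only if some strictly increasing sequence of length $n$ lists exactly its elements. Replacing $i<j$ by $j<i$ and $i<k\le j$ by $j\le k<i$ expresses that $\pred^n_\Gamma(Z,i)$ is defined and equal to $(Z,j)$.

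We represent $\Pi(x)$ by a set variable $Z_x$ and a number variable $i_x$. The context $C$ and the domain $D$ of $\Pi$ are parameters of the translation. Given these and a formula $\alpha$, let
\[
\Fwd^n_\Gamma\,\alpha\ =\ \exists(j_x)_{x\in C\cap D}.\ \alpha'\wedge\bigwedge\nolimits_{x\in C\cap D}\suc^n_\Gamma(Z_x,i_x)=(Z_x,j_x),
\]
where the $j_x$ are fresh and $\alpha'$ is $\alpha$ with $j_x$ substituted for the free occurrences of $i_x$, for $x\in C\cap D$. This formula states that $\alpha$ holds at $\suc^n_{\Gamma,C}(\Pi)$. Define $\Bwd^n_\Gamma\,\alpha$ in the same way from $\pred$; it states that $\pred^n_{\Gamma,C}(\Pi)$ is defined and that $\alpha$ holds there. Let $\ar_{C,D}$ commute with $\neg$ and $\vee$, and, with fresh $n$ and $n'$, put
\begin{align*}
\ar_{C,D}((p_k)_x)&=(m\cdot i_x+k\in Z_x),\\
\ar_{C,D}(\ctx{C'}\phi)&=\ar_{C',D}(\phi),\\
\ar_{C,D}(\exists x.\,\phi)&=\exists Z_x\,\exists i_x.\ i_x=0\wedge\ar_{C,D\cup\{x\}}(\phi),\\
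\ar_{C,D}(\X_\Gamma\phi)&=\Fwd^1_\Gamma\,\ar_{C,D}(\phi),\\
\ar_{C,D}(\phi_1\U_\Gamma\phi_2)&=\exists n.\ \bigl(\Fwd^n_\Gamma\,\ar_{C,D}(\phi_2)\bigr)\wedge\forall n'<n.\ \Fwd^{n'}_\Gamma\,\ar_{C,D}(\phi_1).
\end{align*}
For $\Y_\Gamma$ and $\Since_\Gamma$, use the last two lines with $\Bwd$ in place of $\Fwd$.

Each line restates a clause of the semantics. Hence, by induction on $\phi$, whenever the domain $D$ of $\Pi$ contains the free variables of $\phi$, we have $(\LL,\Pi,C)\models\phi$ if and only if $\ar_{C,D}(\phi)$ holds in $(\nats,\LL)$ with $(Z_x,i_x)=\Pi(x)$ for $x\in D$. Take $\ar(\phi)=\ar_{\vars,\emptyset}(\phi)$.
\end{proof}

\begin{theorem}\label{thm:countable}
Every model of a \ghltl sentence $\phi$ has a countable subset that is a model of $\phi$.
\end{theorem}

\begin{proof}
Let $\LL\models\phi$, where we may assume $\LL\ne\emptyset$. View $(\nats,\LL)$ as a two-sorted first-order structure; then $\ar(\phi)$ is a first-order sentence, which holds in it by Lemma~\ref{lem:ar}. By (C), there is a countable elementary substructure containing all of $\nats$. It has the form $(\nats,\LL_0)$ with $\LL_0\subseteq\LL$ and satisfies $\ar(\phi)$. So $\LL_0\models\phi$, again by Lemma~\ref{lem:ar}.
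\end{proof}

\section{Arithmetic in \hltls and \hltlc}

We now give the translation underlying all lower bounds. Call a formula of arithmetic \emph{additive} if each of its atoms has the form $u\le v$, $u\in Z$, or $u+v=w$, where $u,v,w$ are variables that are pairwise distinct in the last case. The following lemma is classical (cf.~\cite{Put57,Hal91}), and we include its proof.

\begin{lemma}\label{lem:additive}
From a sentence $\psi$ of arithmetic one can compute an additive sentence that is true if and only if $\psi$ is. If $\psi$ is a $\Sigma^1_1$ sentence, then so is the result.
\end{lemma}

\begin{proof}
The triangular numbers $t_n=n(n+1)/2$ satisfy
\[
t_{n+1}=t_n+n+1\qquad\text{and}\qquad t_{a+b}=t_a+t_b+a\cdot b.
\]
For a fresh set variable $T$, define
\begin{align*}
\tau(n,s)&=s\in T\wedge\forall k\le n.\ (s+k+1\in T\leftrightarrow k=n),\\
\delta&=\tau(0,0)\wedge\forall n\,\forall s.\ \bigl(\tau(n,s)\rightarrow\tau(n+1,s+n+1)\bigr).
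\end{align*}
So $\tau(n,s)$ states that $s$ and $s+n+1$ are consecutive elements of $T$. If $T=\{t_n\mid n\in\nats\}$, then $\tau(n,s)$ holds exactly for $s=t_n$, and hence $\delta$ holds. Conversely, $\delta$ implies $\tau(n,t_n)$ for all $n$ by induction, which forces $T=\{t_n\mid n\in\nats\}$. Thus, under $\delta$, the atom $a\cdot b=c$ is equivalent to
\[
\exists r\,\exists s.\ \tau(a,r)\wedge\tau(b,s)\wedge\tau(a+b,\,r+s+c).
\]

By naming subterms with fresh variables, we may assume that products occur in $\psi$ only in atoms $a\cdot b=c$ with variables $a,b,c$. Replace these as above to obtain $\psi'$. Then $\exists T.\,\delta\wedge\psi'$ contains no multiplication and is true if and only if $\psi$ is. To make it additive, name the subterms again, replace repeated variables in an atom $u+v=w$ by fresh equal copies, and define $=$, $<$, $0$, and $1$ from $\le$. Apart from $\exists T$, we have only added number quantifiers. So, if $\psi$ is a $\Sigma^1_1$ sentence, moving its set quantifiers in front of $\delta$ yields a $\Sigma^1_1$ sentence.
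\end{proof}

For the rest of this section and in all lower bounds, $\ap=\{\#\}$.

\begin{lemma}\label{lem:hyp}
Fix one of the logics \hltls and \hltlc. From an additive sentence $\psi$ one can compute a sentence $\hyp(\psi)$ of that logic such that, for every $\LL\subseteq2^\nats$ containing all finite sets, $(\nats,\LL)\models\psi$ if and only if $\LL\models\hyp(\psi)$.
\end{lemma}

\begin{proof}
We may assume that $\psi$ is built from atoms using $\neg$, $\vee$, and $\exists$, and that no variable is quantified twice. Its variables serve as trace variables. A set is represented by itself and a number $n$ by the \emph{numeral}
\[
\underline{n}=\{1,\ldots,n\},\quad\text{i.e., the trace }\emptyset\,\{\#\}^n\,\emptyset^\omega,
\]
which is in $\LL$. Let $\hyp$ commute with $\neg$ and $\vee$, and put
\begin{align*}
\hyp(\exists Z.\,\psi)&=\exists Z.\ \hyp(\psi),\\
\hyp(\exists u.\,\psi)&=\exists u.\ \neg\#_u\wedge\X(\#_u\U\G\neg\#_u)\wedge\hyp(\psi),\\
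\hyp(u\le v)&=\G(\#_u\rightarrow\#_v),\\
\hyp(u\in Z)&=(\X\#_u)\U(\#_Z\wedge\neg\X\#_u),\\
\hyp(u+v=w)&=\G(\#_u\rightarrow\#_w)\wedge\alpha,
\end{align*}
where, depending on the logic, $\alpha$ is one of
\begin{align*}
\alpha_{\mathrm S}&=\exists x.\ \G\bigl(\#_x\leftrightarrow(\#_w\wedge\neg\#_u)\bigr)\wedge\X_{\{\#\}}\G(\#_x\leftrightarrow\#_v)\qquad\text{($x$ fresh)},\\
\alpha_{\mathrm C}&=\X\ctx{u,w}\Bigl(\#_u\U\bigl(\neg\#_u\wedge\ctx{v,w}\G(\#_w\leftrightarrow\#_v)\bigr)\Bigr).
\end{align*}

We show by induction that a subformula holds in $(\nats,\LL)$ under a valuation if and only if its translation holds in $\LL$ under the assignment representing that valuation, with all pointers at $0$ and context $\vars$. The steps for connectives and quantifiers are immediate, since the two extra conjuncts in $\hyp(\exists u.\,\psi)$ state that $u$ is a numeral. The atom $u\le v$ is translated correctly since $a\le b$ is equivalent to $\underline a\subseteq\underline b$. So is $u\in Z$, since $n$ is the first position of $\underline n$ at which $\X\#$ fails.

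For addition, let $u,v,w$ be assigned $\underline a,\underline b,\underline c$. The first conjunct states $a\le c$, so assume this. We claim that both versions of $\alpha$ state
\begin{equation}\label{eq:compare}
\{\#\}^{c-a}\,\emptyset^\omega=\{\#\}^{b}\,\emptyset^\omega,
\end{equation}
which is equivalent to $a+b=c$.

\emph{Stuttering} (see Figure~\ref{fig:add}). The first conjunct of $\alpha_{\mathrm S}$ holds exactly if $x$ is the trace $\underline c\setminus\underline a=\emptyset^{a+1}\{\#\}^{c-a}\emptyset^\omega$, which is a finite set and hence in $\LL$. On any trace $\emptyset^k\{\#\}^d\emptyset^\omega$ with $k\ge1$, the suffix starting at the $\{\#\}$-successor of position $0$ is $\{\#\}^d\emptyset^\omega$: for $d>0$ that successor is $k$, and for $d=0$ every suffix is $\emptyset^\omega$. This applies to $x$ and to $v$, so the second conjunct states~\eqref{eq:compare}.

\emph{Contexts.} The next operator moves all pointers to $1$. The until operator then moves those of $u$ and $w$ to $a+1$, the first positive position outside of $\underline a$. The pointer of $v$ stays at $1$, as the three variables are distinct. The suffixes of $w$ and $v$ compared by the always operator are therefore the two sides of~\eqref{eq:compare}.

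Finally, we move all quantifiers to the front to obtain a sentence of the chosen logic. The usual prenexing rules are sound here: quantifiers occur only below Boolean connectives and other quantifiers, $\LL$ is nonempty, and a formula without past operators is unaffected by the assignment of variables it does not mention.
\end{proof}

\begin{figure}[t]
\[
\begin{array}{r|ccccccccc}
\text{position}&0&1&2&3&4&5&6&7&\cdots\\\hline
u=\underline2&\cdot&\#&\#&\cdot&\cdot&\cdot&\cdot&\cdot&\cdots\\
w=\underline5&\cdot&\#&\#&\#&\#&\#&\cdot&\cdot&\cdots\\
x=\underline5\setminus\underline2&\cdot&\cdot&\cdot&\boxed{\#}&\#&\#&\cdot&\cdot&\cdots\\
v=\underline3&\cdot&\boxed{\#}&\#&\#&\cdot&\cdot&\cdot&\cdot&\cdots
\end{array}
\]
\caption{Checking $2+3=5$ with $\alpha_{\mathrm S}$. The boxes mark the pointers of $x$ and $v$ after $\X_{\{\#\}}$.}
\label{fig:add}
\end{figure}

\section{\ghltl Satisfiability}

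The satisfiability problem asks whether a given sentence is satisfied by some set of traces. In order to apply Lemma~\ref{lem:hyp}, we need to enforce its assumption on $\LL$. The HyperLTL sentence
\[
\rho=\exists e\,\forall x\,\exists y\,\exists z.\ (\G\neg\#_e)\wedge\#_y\wedge\neg\#_z\wedge\G(\#_x\leftrightarrow\X\#_y)\wedge\G(\#_x\leftrightarrow\X\#_z)
\]
states that $\LL$ contains $\emptyset^\omega$ and is closed under prepending either letter. Hence, every model of $\rho$ contains all finite sets, and $2^\nats$ is a model of $\rho$. We regard $\rho\wedge\hyp(\psi)$ as a sentence of \hltls or \hltlc by renaming variables apart and moving the quantifiers to the front, starting with $\exists e$ so that the empty set does not become a model.

\begin{theorem}\label{thm:sat}
For each of \ghltl, \hltls, and \hltlc, satisfiability is $\Sigma^1_1$-complete.
\end{theorem}

\begin{proof}
By (B), it suffices to give reductions to and from the set of true $\Sigma^1_1$ sentences.

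For the upper bound, let $\phi$ be a \ghltl sentence. The countable sets of traces are exactly the sets $\{M_k\mid k\in K\}$ with $K,M\subseteq\nats$, where $M_k=\{t\mid\mathit{pair}(k,t)\in M\}$ and $\mathit{pair}$ is the pairing function from (A). In $\ar(\phi)$, replace each set quantifier $\exists Z$ by a number quantifier $\exists k_Z\in K$ and each atom $t\in Z$ by $\mathit{pair}(k_Z,t)\in M$. The result $\beta(K,M)$ is arithmetical and, by Lemma~\ref{lem:ar}, states that $\{M_k\mid k\in K\}\models\phi$. By Theorem~\ref{thm:countable}, $\phi$ is satisfiable if and only if $\exists K\,\exists M.\,\beta(K,M)$ is true.

For the lower bound, let $\psi$ be a $\Sigma^1_1$ sentence, which we may assume to be additive by Lemma~\ref{lem:additive}. If $\psi$ is true, then $2^\nats\models\rho\wedge\hyp(\psi)$ by Lemma~\ref{lem:hyp}. Conversely, let $\LL\models\rho\wedge\hyp(\psi)$. Then $\LL$ contains all finite sets, so $(\nats,\LL)\models\psi$ by Lemma~\ref{lem:hyp}. The sets in $\LL$ witnessing this also witness that $\psi$ is true, as the remainder of $\psi$ has no set quantifiers.
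\end{proof}

The theorem also holds if models are required to be nonempty: add the conjunct $\exists k.\,k\in K$ to~$\beta$.

\section{Model-Checking \ghltl}

The model-checking problem asks whether $\TS\models\phi$ for a given transition system $\TS$ and sentence~$\phi$. Let $\TS_2$ have two vertices, labeled by $\emptyset$ and $\{\#\}$, both initial, and all four edges. Then $\Tr(\TS_2)=2^\nats$.

\begin{theorem}\label{thm:mc}
For each of \ghltl, \hltls, and \hltlc, model-checking is equivalent to truth in second-order arithmetic. The lower bounds hold for the fixed transition system $\TS_2$.
\end{theorem}

\begin{proof}
For the upper bound, let $\TS=(V,E,I,\ell)$ with $V\subseteq\nats$ and a \ghltl sentence $\phi$ be given. By K\"onig's lemma, a trace $Z$ is in $\Tr(\TS)$ if and only if
\begin{equation}\label{eq:prefix}
\text{every nonempty finite prefix of $Z$ labels a path of $\TS$ that starts in $I$.}
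\end{equation}
Coding finite paths by (A) and writing $E$, $I$, and $\ell$ as finite disjunctions turns \eqref{eq:prefix} into an arithmetical formula. Restrict every set quantifier of $\ar(\phi)$ to the sets satisfying it. The resulting sentence is true if and only if $(\nats,\Tr(\TS))\models\ar(\phi)$, which by Lemma~\ref{lem:ar} means $\TS\models\phi$.

For the lower bound, let $\psi$ be a sentence of arithmetic, which we may assume to be additive by Lemma~\ref{lem:additive}. By Lemma~\ref{lem:hyp} with $\LL=2^\nats$, it is true if and only if $\TS_2\models\hyp(\psi)$.
\end{proof}

\begin{remark}
With formulas written as strings, the reductions above run in polynomial time, as each rewriting step treats every occurrence of a subformula or subterm once and adds polynomial overhead.
\end{remark}

The finite-state satisfiability problem asks whether a given sentence is satisfied by some transition system. Its complexity follows without further constructions. As in~\cite{RZ26}, the lower bound uses a HyperLTL sentence whose finite-state models have uncountably many traces.

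\begin{corollary}
For each of \ghltl, \hltls, and \hltlc, finite-state satisfiability is equivalent to truth in second-order arithmetic.
\end{corollary}

\begin{proof}
By (A), a transition system over $\ap$ can be coded by a number $t$ such that being a code is an arithmetical property of $t$ and \eqref{eq:prefix} is an arithmetical property of $t$ and $Z$. For the upper bound, quantify such a code existentially in front of the sentence from the proof of Theorem~\ref{thm:mc}.

For the lower bound, suppose $\TS\models\rho$. Then every finite word is a prefix of a trace of $\TS$, so $\Tr(\TS)=2^\nats$ by \eqref{eq:prefix}. As moreover $\TS_2\models\rho$, Lemma~\ref{lem:hyp} shows that an additive sentence $\psi$ is true if and only if some transition system satisfies $\rho\wedge\hyp(\psi)$. Lemma~\ref{lem:additive} completes the reduction.
\end{proof}

\section{Conclusion}

We have derived the complexity results of Regaud and Zimmermann for \ghltl, \hltls, and \hltlc from one correspondence: evaluating a sentence over a set $\LL$ of traces is arithmetic with set quantifiers ranging over $\LL$. The translation into arithmetic is correct for every $\LL$. The translation back, for additive sentences, is correct as soon as $\LL$ contains the finite sets. The gap between the problems thus comes from the range of the set quantifiers: it can be chosen countable for satisfiability, whereas a transition system can make it all of $2^\nats$.

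The proof also shows how little stuttering is needed for the lower bounds: one proposition~$\#$, and $\X_{\{\#\}}$ as the only operator beyond HyperLTL, never placed under another temporal operator.

\end{document}
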